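# A Short Convergence Proof and a Sharp Gain Condition for Event-Triggered Distributed Time-Varying Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the convergence theorem of Li, Cheng, van Heijster and Qin for an event-triggered distributed time-varying optimization controller. Consensus is obtained by following a single maximum over the cuts of the communication graph. This replaces an augmented Lyapunov function, a chain of norm estimates and the Barbalat lemma, and it gives an exponential rate. The proof also settles the scope of the theorem. For solutions obeying the convention $\mathrm{sign}(0)=0$, the theorem holds exactly as stated. For Filippov solutions, which are needed when the costs keep moving, it is false as stated. The same proof covers these solutions under a lower bound on the coupling gain, and this bound cannot be improved on any graph. Finally, the result is applied to the original battery example.

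*Key words:* Distributed time-varying optimization; Event-triggered scheme; Sliding mode; Graph cuts.

## 1 Introduction

Many networked systems have to follow the minimizer of a cost that changes during operation [1]. In a distributed time-varying optimization problem (DTOP), this cost is a sum of private terms, and the agents must agree on its minimizer through local communication. For example, signum-based algorithms were developed in [2], and a zero-gradient-sum scheme was developed in [3]. Both require continuous communication.

To remove this requirement, Li, Cheng, van Heijster and Qin [4] combined the structure in [3] with an event-triggered scheme. Their Theorem 3.1 asserts consensus, tracking and the absence of Zeno behavior for every positive coupling gain. Its proof uses two Lyapunov functions, a cited finite-time stability lemma and the Barbalat lemma. We know of no shorter proof. The same authors have since published a journal article on this approach [5]. Its full text was not available to us, so our comments concern [4] only.

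However, equation (9) of [4] sets the switching term of the controller to zero on the sliding surface. When the costs move, this term has a nonzero equivalent value [6], which acts on the agents as a drift. The need for the coupling to dominate such a drift is familiar from distributed average tracking [7], whose event-triggered version was analyzed in [8], again by a Lyapunov function and the Barbalat lemma. Cut conditions on the gain appear in [9] for static problems. In [10], a sufficient synchronization gain was expressed through the minimum density of the graph. These works supply the graph quantities used below, but do not treat the controller of [4].

Our contributions are as follows.

1. Consensus is proved by an exchange argument. The subset of agents that maximizes a penalized sum of deviations lies so far above the others that the sampled signs across its boundary are all correct. Partial sums of ordered states were used for consensus in [11]. The added ingredient here is a penalty that absorbs the sampling error.

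2. The theorem of [4] is proved under its original hypotheses for solutions with $\mathrm{sign}(0)=0$. The proof includes the passage from consensus to tracking, which is asserted without details in [4].

3. For Filippov solutions, we give a counterexample to the original statement and determine exactly which coupling gains guarantee convergence.

Section 2 describes the problem. Section 3 contains the results and their proofs. Section 4 treats the battery example, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations

The symbols $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the Euclidean norm, the 1-norm and the maximum norm. The function $\mathrm{sign}$ acts coordinatewise, with $\mathrm{sign}(0)=0$. The operators $\nabla$ and $\nabla^2$ act on the space variable. The mean of $y_1,\dots,y_N$ is $\bar y$.

We use the following elementary fact twice.

**(F)** *Let $w\ge0$ be locally absolutely continuous, with $\dot w\le -c<0$ at almost every $t\ge t_0$ where $w>0$. Then $w(t)\le\max\{0,\,w(t_0)-c(t-t_0)\}$ for $t\ge t_0$.*

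Indeed, zeros of $w$ are minima, so $\dot w\le0$ almost everywhere. Hence $w(t)>0$ implies $w>0$ on $[t_0,t]$, and we can integrate.

### 2.2 Graph Theory

The agents form a connected undirected graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with neighbor sets $\mathcal N_i$. A *cut* is a nonempty proper subset $S\subset\mathcal V$. Its boundary $\partial S$ consists of the edges $(i,j)$ with $i\in S$ and $j\notin S$, so $|\partial S|\ge1$. The *minimum density* [10] is

$$
\delta=\min_{S}\frac{N\,|\partial S|}{2\,|S|\,(N-|S|)}\ \ge\ \frac2N ,
$$

where $S$ ranges over the cuts.

### 2.3 Problem Description

Agent $i$ has a state $x_i\in\mathbb R^n$ with $\dot x_i=u_i$ and a private cost $f_i(x,t)$. All agents should track

$$
x^*(t)=\arg\min_x\sum_{i=1}^N f_i(x,t).
$$

The assumptions are those of [4].

**Assumption 2.1.** The derivatives $\nabla f_i$, $\nabla^2f_i$ and $\partial_t\nabla f_i$ exist and are continuous in $(x,t)$.

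**Assumption 2.2.** There is $\lambda>0$ such that $\nabla^2f_i(x,t)\succeq\lambda I_n$ for all $i,x,t$.

**Assumption 2.3.** There is $\overline f>0$ such that $\|\partial_t\nabla f_i(x,t)\|\le\overline f$ for all $i,x,t$.

**Remark 1.** Assumption 2.1 spells out the smoothness behind the chain rule in [4]. Our $\lambda$ is the smallest of the constants $\underline\lambda_i$ used there. By Assumption 2.2, $x^*(t)$ exists, is unique, and satisfies $\sum_i\nabla f_i(x^*,t)=0$.

## 3 Main Results

Write $H_i(t)=\nabla^2f_i(x_i(t),t)$. With gains $k_1,k_2,k_3>0$, the controller of [4] is

$$
\begin{aligned}
u_i&=-k_1s_i-k_2v_i-k_3\sigma_i, &\qquad \sigma_i&=\mathrm{sign}(H_is_i),\\
s_i&=\nabla f_i(x_i,t)+k_2\int_0^tH_iv_i\,\mathrm d\tau, &\qquad v_i&=\sum_{j\in\mathcal N_i}\mathrm{sign}(\widetilde x_i-\widetilde x_j).
\end{aligned}\tag{1}
$$

Here $\widetilde x_i(t)=x_i(t^i_k)$ on $[t^i_k,t^i_{k+1})$, where $t^i_0=0$ and

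$$
t^i_{k+1}=\inf\{t>t^i_k:\ \|x_i(t^i_k)-x_i(t)\|>m_i\mathrm e^{-a_it}\},\qquad m_i,a_i>0. \tag{2}
$$

Two consequences are immediate. First,

$$
\|\widetilde x_i-x_i\|<\beta(t):=\sum_{j=1}^Nm_j\mathrm e^{-a_jt}. \tag{3}
$$

Second, the two contributions of an edge inside $S$ cancel, so

$$
\sum_{i\in S}v_i=\sum_{(i,j)\in\partial S}\mathrm{sign}(\widetilde x_i-\widetilde x_j),\qquad \sum_{i\in\mathcal V}v_i=0. \tag{4}
$$

The notion of solution is not specified in [4], so we treat both usual ones. A *solution* is a locally absolutely continuous trajectory satisfying (2) and, almost everywhere, $\dot x_i=u_i$, where a coordinate of $\sigma_i$ may take any value in $[-1,1]$ when that coordinate of $H_is_i$ vanishes. This includes every Filippov solution [12]. A solution is *classical* if $\sigma_i=\mathrm{sign}(H_is_i)$ holds literally almost everywhere.

Along a solution on $[0,\infty)$, define the drifts and their asymptotic load on the cuts by

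$$
d_i=-H_i^{-1}\partial_t\nabla f_i(x_i,t),\qquad
\gamma=\limsup_{t\to\infty}\ \max_S\frac{\big\|\sum_{i\in S}(d_i-\bar d)\big\|_\infty}{|\partial S|}.
$$

Note that $\|d_i\|\le\overline f/\lambda$. The drifts appear only in the analysis.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold, and consider a solution of (1)–(2) for which*

$$
k_3>\overline f/\lambda,\qquad H_1(t)=\dots=H_N(t)\quad\text{for all }t. \tag{5}
$$

*Then Zeno behavior does not occur. If the solution is defined on $[0,\infty)$, then $x_i(t)-x^*(t)\to0$ exponentially for every $i$ in each of the following cases:*

*(a) the solution is classical, and $k_2>0$ is arbitrary;*

*(b) $k_2>\overline f/(\lambda\delta)$;*

*(c) $k_2>\gamma$.*

Condition (5) is the hypothesis of [4] in its weakest reading, since the Hessians have to agree only along the solution. Thus case (a) is [4, Theorem 3.1] with its stated convention for $\mathrm{sign}(0)$. Proposition 3.1 below shows that, for Filippov solutions, the restriction in (b) cannot be dropped or weakened.

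The proof consists of three lemmas, each under the hypotheses of the theorem. Lemma 3.1 condenses the reaching and Zeno arguments of [4] and reduces (a) and (b) to (c). Lemma 3.2 proves consensus, and Lemma 3.3 identifies the common trajectory.

**Lemma 3.1.** *Zeno behavior does not occur, and there is $T$ such that, for $t\ge T$,*

$$
\sum_i\nabla f_i(x_i,t)=0,\qquad \dot x_i=d_i-k_2v_i\quad\text{almost everywhere}. \tag{6}
$$

*Moreover, $\gamma\le\overline f/(\lambda\delta)$, and $\gamma=0$ for a classical solution.*

**Proof.** Differentiating $s_i$ gives

$$
\dot s_i=H_i(\dot x_i+k_2v_i-d_i)=-H_i(k_1s_i+k_3\sigma_i+d_i). \tag{7}
$$

Hence

$$
s_i^{\mathrm T}\dot s_i\le-k_3\|H_is_i\|_1+(\overline f/\lambda)\|H_is_i\|\le-(k_3\lambda-\overline f)\|s_i\|.
$$

By (F), $\|s_i\|\le\|s_i(0)\|$, and all $s_i$ vanish from some time $T$ on. Then (7) gives the second part of (6). The first part follows because $\sum_is_i=\sum_i\nabla f_i(x_i,t)$ by (4) and (5).

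Since $s_i$, $v_i$ and $\sigma_i$ are bounded, $\|\dot x_i\|\le Q$ for a constant $Q$. By (2), consecutive events of agent $i$ in $[0,\tau]$ are at least $m_i\mathrm e^{-a_i\tau}/Q$ apart. This excludes Zeno behavior.

The bound on $\gamma$ follows from $\sum_{i\in S}(d_i-\bar d)=\frac1N\sum_{i\in S,\,j\notin S}(d_i-d_j)$ and $\|d_i-d_j\|\le2\overline f/\lambda$. For a classical solution, $s_i=0$ forces $\sigma_i=0$, so (7) gives $d_i=0$ after $T$. $\square$

**Lemma 3.2.** *If $k_2>\gamma$, then $e_i:=x_i-\bar x$ satisfies $\|e_i\|_\infty\le(N-1)\beta$ for all large $t$.*

**Proof.** Fix one coordinate, and let all vector symbols denote that coordinate. Put

$$
W_S=\sum_{i\in S}e_i-|S|(N-|S|)\beta,\qquad W=\max_{S\subseteq\mathcal V}W_S .
$$

Since $W_\emptyset=W_{\mathcal V}=0$, we have $W\ge0$, and any maximizer $S$ is a cut when $W>0$. For such an $S$ and any $i\in S$, $j\notin S$, maximality gives

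$$
0\le 2W_S-W_{S\setminus\{i\}}-W_{S\cup\{j\}}=x_i-x_j-2\beta .
$$

Thus $\widetilde x_i>\widetilde x_j$ by (3), and $\sum_{i\in S}v_i=|\partial S|$ by (4).

The function $W$ is locally absolutely continuous. At almost every time, $\dot W=\dot W_S$ for a current maximizer $S$, because $W-W_S$ has a minimum there. Therefore, by (6), at almost every large time with $W>0$,

$$
\dot W=\sum_{i\in S}(d_i-\bar d)-k_2|\partial S|-|S|(N-|S|)\dot\beta\ \le\ -\frac{k_2-\gamma}{2}.
$$

The inequality uses the definition of $\gamma$, together with $|\partial S|\ge1$ and $\dot\beta\to0$. By (F), $W=0$ for all large $t$. Taking $S=\{i\}$ and $S=\mathcal V\setminus\{i\}$ yields $|e_i|\le(N-1)\beta$. $\square$

**Remark 2.** If the Hessian identity is read as holding at all points $x_i,x_j\in\mathbb R^n$, the proof is already complete. The Hessians then equal one matrix $H$ independent of $x$, so

$$
0=\sum_i\big(\nabla f_i(x_i,t)-\nabla f_i(x^*,t)\big)=NH(\bar x-x^*),\qquad t\ge T.
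$$

Hence $\|x_i-x^*\|_\infty\le(N-1)\beta$ for large $t$. The next lemma is needed only for the weaker reading (5). It adapts the usual argument for local boundedness of monotone operators [13].

**Lemma 3.3.** *If $k_2>\gamma$, then $\sum_i\|x_i-x^*\|^2=O(t^2\beta(t))$ as $t\to\infty$.*

**Proof.** For all $y,w\in\mathbb R^n$, strong convexity gives

$$
\nabla f_i(y,t)^{\mathrm T}(w-y)\le\nabla f_i(w,t)^{\mathrm T}(w-y)-\lambda\|w-y\|^2\le\frac{\|\nabla f_i(w,t)\|^2}{4\lambda}. \tag{8}
$$

By Assumption 2.3, the right side is $O(t^2)$ uniformly for bounded $w$.

Let $g_i=\nabla f_i(x_i,t)$ and $g_i^*=\nabla f_i(x^*,t)$. Both families sum to zero for $t\ge T$. Apply (8) with $(y,w)=(x_i,\ e_i+e_i/\beta)$ and with $(y,w)=(x^*,\,-e_i/\beta)$. Both choices of $w$ are bounded by Lemma 3.2. When we add all these inequalities, the terms containing $\bar x$ and $x^*$ cancel, leaving $\sum_i(g_i-g_i^*)^{\mathrm T}e_i/\beta\le O(t^2)$. Consequently,

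$$
\lambda\sum_i\|x_i-x^*\|^2\le\sum_i(g_i-g_i^*)^{\mathrm T}(x_i-x^*)=\sum_i(g_i-g_i^*)^{\mathrm T}e_i\le O(t^2\beta).\qquad\square
$$

Since $\beta$ decays exponentially, this completes the proof of Theorem 3.1.

The proof of Lemma 3.1 shows that a classical solution can exist for all time only if $\partial_t\nabla f_i(x_i,t)$ eventually vanishes. Persistently moving costs therefore require Filippov solutions. For these, the statement in [4] fails.

**Proposition 3.1.** *Fix any connected graph, any dimension $n$, any positive $\lambda,\overline f,k_1,m_i,a_i$, and any $k_3>\overline f/\lambda$. If $0<k_2\le\overline f/(\lambda\delta)$, there are costs satisfying Assumptions 2.1–2.3, all with Hessian $\lambda I_n$, and a Filippov solution on $[0,\infty)$ that does not reach consensus.*

**Proof.** Let $S$ attain $\delta$, let $D=\overline f/\lambda$, and let $\xi$ be the first coordinate vector. Put $\eta_i=1$ on $S$ and $\eta_i=-1$ elsewhere. The costs

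$$
f_i(x,t)=\tfrac\lambda2\|x-r_i(t)\|^2,\qquad r_i(t)=\eta_i(1+Dt)\xi,
$$

satisfy the assumptions. Define, from one event to the next,

$$
x_i(t)=r_i(t)-k_2\int_0^tv_i\,\mathrm d\tau .
$$

This trajectory is piecewise linear with bounded speed. Its events therefore do not accumulate, and it exists for all time. It has $s_i\equiv0$ and satisfies $\dot x_i=u_i$ with $\sigma_i=-\eta_i(D/k_3)\xi$. At $s_i=0$, the Filippov set for $\sigma_i$ is the whole cube $[-1,1]^n$. Since $D<k_3$, we have a Filippov solution.

Let $\Delta$ be the mean of the first coordinates over $S$ minus their mean over the complement. By (4),

$$
\Delta(t)\ge2(1+Dt)-k_2|\partial S|\Big(\frac1{|S|}+\frac1{N-|S|}\Big)t=2+2(D-k_2\delta)t\ge2.\qquad\square
$$

**Remark 3.** The smallest instance has two agents, $f_{1,2}=\frac12(x\mp(1+t))^2$, $k_2=\frac12$ and $k_3=2$. All hypotheses of [4] hold and $x^*\equiv0$, but $x_1=-x_2=1+t/2$ is a Filippov solution. The failure does not depend on how the switching is realized. The definition of $s_i$ alone gives $x_1-x_2\ge2+t+s_1-s_2$, so the agents separate whenever $s_1$ and $s_2$ stay bounded.

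## 4 Case Study

We apply the results analytically to the battery example in [4], leaving the graph unspecified. There are six scalar agents with $f_i=\frac12(x-r_i(t))^2$, gains $k_2=1$ and $k_3=15$, and constants $\lambda=1$ and $\overline f=1.2$. The drifts are

$$
(d_1,\dots,d_6)=(\dot r_1,\dots,\dot r_6)=(1,\ 0.2,\ \cos2t,\ -0.2\sin2t,\ 0.5,\ 1.2).
$$

For every cut,

$$
\Big|\sum_{i\in S}(d_i-\bar d)\Big|\le\frac12\sum_{i=1}^6|d_i-\bar d| .
$$

The right side is convex in $(d_3,d_4)\in[-1,1]\times[-0.2,0.2]$. Its values at the four corners are $1.85$, $1.65$, $1.35$ and $1.15$. If every cut has at least two boundary edges, then $\gamma\le0.925<k_2$, and Theorem 3.1(c) guarantees tracking. This includes the ring, for which the worst-case condition (b) would require $k_2>1.8$.

Suppose instead that a single edge joins $S=\{1,5,6\}$ to its complement. Then (4) and (6) give, after time $T$,

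$$
\frac{\mathrm d}{\mathrm dt}\sum_{i\in S}e_i\ge0.25-0.5\cos2t+0.1\sin2t .
$$

The disagreement grows linearly, although the costs and gains are unchanged.

## 5 Conclusion

We have proved convergence of the event-triggered controller in [4] by showing that two scalar quantities, $\|s_i\|$ and a penalized maximum over cuts, reach zero in finite time. For classical solutions, this gives the original theorem with an exponential rate. For Filippov solutions, the original statement is false, and convergence for all admissible costs holds precisely when $k_2>\overline f/(\lambda\delta)$. In particular, $k_2>N\overline f/(2\lambda)$ suffices on every connected graph. The equality of the Hessians is used only to make the gradients sum to zero. Removing it is left for future work.

## References

[1] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis. Time-varying convex optimization: Time-structured algorithms and applications. *Proceedings of the IEEE*, 108(11):2032–2048, 2020.

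[2] S. Rahili and W. Ren. Distributed continuous-time convex optimization with time-varying cost functions. *IEEE Transactions on Automatic Control*, 62(4):1590–1605, 2017.

[3] G. Guo, Z. Zhou, and R. Zhang. Distributed fixed-time optimization with time-varying cost: Zero-gradient-sum scheme. *IEEE Transactions on Circuits and Systems II*, 71(6):3086–3090, 2024.

[4] H. Li, X. Cheng, P. van Heijster, and S. Qin. A distributed time-varying optimization approach based on an event-triggered scheme. arXiv:2410.19458, 2024.

[5] H. Li, X. Cheng, P. van Heijster, and S. Qin. Event-triggered control for distributed time-varying optimization. Journal article, record at https://scholar.hit.edu.cn/en/publications/event-triggered-control-for-distributed-time-varying-optimization/.

[6] V. I. Utkin. *Sliding Modes in Control and Optimization*. Springer, 1992.

[7] F. Chen, Y. Cao, and W. Ren. Distributed average tracking of multiple time-varying reference signals with bounded derivatives. *IEEE Transactions on Automatic Control*, 57(12):3169–3174, 2012.

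[8] J. George, X. Yi, and T. Yang. Distributed robust dynamic average consensus with dynamic event-triggered communication. arXiv:1809.06910, 2018.

[9] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz. Robust consensus in distributed networks using total variation. arXiv:1309.7264, 2013.

[10] M. Coraggio, P. DeLellis, and M. di Bernardo. Convergence and synchronization in networks of piecewise-smooth systems via distributed discontinuous coupling. arXiv:1905.05863, 2019.

[11] J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Transactions on Automatic Control*, 58(1):214–218, 2013.

[12] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[13] R. T. Rockafellar. Local boundedness of nonlinear, monotone operators. *Michigan Mathematical Journal*, 16:397–407, 1969.
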